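\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tens}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\kron}{\boxtimes}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\pTH}{\phi^{\mathrm{TH}}}
\newcommand{\pSe}{\phi^{\mathrm{Se}}}
\newcommand{\pST}{\phi^{\mathrm{ST}}}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\Unvec}{Unvec}

\begin{document}\sloppy

\title{Rank-1 Tensor Approximation:\\
A Short Proof that SeROAP Improves on THOSVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva, Comon and de Almeida showed that, on real or complex three-way
tensors, sequential rank-1 approximation and projection (SeROAP) is never
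less accurate than the truncated higher-order singular value decomposition
(THOSVD). We first reduce the proof to a chain of two inequalities, in which
the Cauchy--Schwarz inequality replaces their spectral argument. Second, we
show that the same chain applies to inexact singular vectors of the
unfoldings, and compares SeROAP with the sequentially truncated HOSVD at any
order. Third, we obtain the guarantees of their coupled-eigenvalue iteration
without Kronecker expansions or Lagrange multipliers. Two exact examples
mark the limits of the comparison with THOSVD.
\end{abstract}

\section{Introduction}

Rank-1 approximation is the basic step of deflation algorithms for the
canonical polyadic decomposition, a common tool in signal processing and
data analysis. Finding the best rank-1 approximation is NP-hard already for
three-way tensors \cite{HL}, so it is often replaced by a few matrix singular
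value decompositions (SVD). The truncated higher-order SVD (THOSVD)
\cite{DDV} treats the modes independently. Its sequentially truncated variant
(ST-HOSVD) \cite{VVM} contracts each mode before turning to the next one.
The sequential rank-1 approximation and projection (SeROAP) \cite{SCA} also
makes a backward pass of projections.

The leading result of da Silva, Comon and de Almeida
\cite[Prop.~4.1]{SCA} is that SeROAP is at least as accurate as THOSVD on
every three-way tensor. Their proof expresses the THOSVD error through the
largest singular value of an unfolding, and the SeROAP error through its Gram
matrix. It then relates the two by an eigenvalue decomposition of that matrix.
A second route passes through ST-HOSVD, which is compared with THOSVD in
\cite{VVM} and with SeROAP in \cite{SCA16}. Goulart and Comon \cite{GC}
extended the comparison to multilinear rank $(1,R,R)$. The observation that
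fixing one factor of a three-way tensor leaves a matrix problem is used in
\cite{VVM}, and underlies the alternating SVD method of \cite{FMPS}.

Our main contribution is a shorter proof of \cite[Prop.~4.1]{SCA}, in its
full generality. We keep two ideas from \cite{SCA}: the use of Pythagoras'
theorem, and the extremal property of the vector onto which SeROAP projects.
The spectral argument between them is removed. Instead, we test the output
of SeROAP against the first factor of THOSVD. The proof does not even need
that factor to be a singular vector, and it can be iterated over the order
of the tensor. We also shorten the analysis of the coupled-eigenvalue (CE)
algorithm \cite[Props.~4.2 and 4.3]{SCA}. The study of deflation in
\cite[Sec.~V]{SCA} is logically independent of these results and is not
treated here.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:alg} defines
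the algorithms. The proofs are in Section~\ref{sec:main}, and the examples in
Section~\ref{sec:ex}. No result of the works cited above is used in the
proofs.

\section{Notation}\label{sec:not}

We write $\vect{x}$, $\matr{X}$ and $\tens{X}$ for vectors, matrices and
tensors over $\KK=\mathbb{R}$ or $\mathbb{C}$. The Kronecker product is
$\kron$, the tensor product is $\otimes$, and $^*$, $^{\sf T}$, $^H$ stand
for conjugate, transpose and conjugate transpose. The Euclidean (Frobenius)
norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_2$. Column stacking
is written $\vecop$ and its inverse $\Unvec$, so that
\begin{equation}\label{eq:vec}
(\vect{q}^*\kron\vect{p})^H\vecop(\matr{V})=\vect{p}^H\matr{V}\vect{q}.
\end{equation}
Singular vectors and eigenvectors have unit norm. Those belonging to the
largest singular value or eigenvalue are called dominant. The matrix
$\matr{T}$ is always the mode-1 unfolding of $\tens{T}$.

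If $\tens{X}$ is the orthogonal projection of $\tens{T}$ onto a linear
subspace, Pythagoras' theorem reads
\begin{equation}\label{eq:pyth}
\|\tens{T}-\tens{X}\|^2=\|\tens{T}\|^2-\|\tens{X}\|^2 .
\end{equation}

\section{Description of Algorithms}\label{sec:alg}

Let $\tens{T}\in\KK^{I_1\times I_2\times I_3}$, and let $(\vect{u},\vect{v})$
be a dominant singular pair of $\matr{T}$, so that
\begin{equation}\label{eq:pair}
\vect{u}^H\matr{T}=\sigma\vect{v}^H
\end{equation}
for a scalar $\sigma$. As in the proof given in \cite{SCA}, THOSVD and SeROAP
start from this same pair. The convention matters only when the largest
singular value is repeated, and it cannot then be dropped
(Section~\ref{sec:tie}). All other ties may be broken arbitrarily.

\subsection{Truncated higher-order SVD (THOSVD)}

Take dominant left singular vectors $\vect{u}_2$ and $\vect{u}_3$ of the
mode-2 and mode-3 unfoldings. The output $\pTH(\tens{T})$ is the orthogonal
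projection of $\tens{T}$ onto the line spanned by
$\vect{u}\otimes\vect{u}_2\otimes\vect{u}_3$. Its unfolding is
\begin{equation}\label{eq:TH}
(\vect{u}^H\matr{T}\vect{z})\,\vect{u}\vect{z}^H,
\qquad \vect{z}=\vect{u}_3^*\kron\vect{u}_2^* .
\end{equation}

\subsection{Sequential rank-1 approximation and projection (SeROAP)}

Take a dominant singular pair $(\vect{b},\vect{c})$ of the $I_2\times I_3$
matrix $\matr{V}=\Unvec(\vect{v})$. The output $\pSe(\tens{T})$ has the
unfolding
\begin{equation}\label{eq:Se}
\matr{T}\vect{w}\vect{w}^H,
\qquad \vect{w}=\vect{c}^*\kron\vect{b},
\end{equation}
obtained by projecting every row of $\matr{T}$ orthogonally onto
$\vect{w}^H$.

\subsection{Coupled-eigenvalue iteration (CE)}

With the slices $\matr{S}_k=\tens{T}(:,:,k)$, define on unit vectors
\[
f(\vect{x},\vect{y})=\sum_{k=1}^{I_3}|\vect{x}^H\matr{S}_k\vect{y}|^2 .
\]
The input is a rank-1 tensor
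$\phi(\tens{T})=\vect{x}_0\otimes\vect{y}_0^*\otimes\vect{\alpha}_0$, with
$\|\vect{x}_0\|=\|\vect{y}_0\|=1$. For $t\geq0$, CE takes as $\vect{y}_{t+1}$
a dominant eigenvector of the Hermitian form $f(\vect{x}_t,\cdot)$, and then
as $\vect{x}_{t+1}$ a dominant eigenvector of $f(\cdot,\vect{y}_{t+1})$.
When stopped at step $t\geq1$, it returns
\[
\phi_t(\tens{T})=\vect{x}_t\otimes\vect{y}_t^*\otimes
(\vect{x}_t^H\matr{S}_k\vect{y}_t)_{k=1}^{I_3}.
\]
The conjugation follows the cost function \cite[Eq.~(5)]{SCA}. In
\cite[Eqs.~(8), (9)]{SCA}, the matrices of the two forms are assembled from a
Kronecker expansion. A Hermitian matrix is determined by its form, so they are
simply $\sum_k\matr{S}_k\vect{y}\vect{y}^H\matr{S}_k^H$ and
$\sum_k\matr{S}_k^H\vect{x}\vect{x}^H\matr{S}_k$.

\section{Rank-1 Approximation}\label{sec:main}

The first part of this section contains the whole proof of the main theorem.
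The other two parts are complements.

\subsection{Comparison of SeROAP with THOSVD}

\begin{theorem}[{\cite[Prop.~4.1]{SCA}}]\label{thm:main}
Every $\tens{T}\in\KK^{I_1\times I_2\times I_3}$ satisfies
\[
\|\tens{T}-\pSe(\tens{T})\|\leq\|\tens{T}-\pTH(\tens{T})\| .
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:vec},
$|\vect{v}^H\vect{z}|=|\vect{u}_2^{\sf T}\matr{V}\vect{u}_3|
\leq\|\matr{V}\|_2=|\vect{v}^H\vect{w}|$.
Hence \eqref{eq:pair} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chain}
|\vect{u}^H\matr{T}\vect{z}|\;\leq\;|\vect{u}^H\matr{T}\vect{w}|
\;\leq\;\|\matr{T}\vect{w}\| .
\end{equation}
The two ends are the norms of the orthogonal projections \eqref{eq:TH} and
\eqref{eq:Se}, so \eqref{eq:pyth} yields the claim.
\end{IEEEproof}

\smallskip
The two errors are equal exactly when both steps of \eqref{eq:chain} are
tight. For $\tens{T}\neq0$, this means that
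$|\vect{v}^H\vect{z}|=\|\matr{V}\|_2$ and that $\matr{T}\vect{w}$ is a
multiple of $\vect{u}$.

Apart from their unit norms, the only property of $\vect{u}$, $\vect{v}$,
$\vect{u}_2$, $\vect{u}_3$ that we used is \eqref{eq:pair}. We have therefore
also proved the following.

\smallskip
\begin{corollary}\label{cor:inexact}
Theorem~\ref{thm:main} remains true when \eqref{eq:TH} and \eqref{eq:Se} are
formed from arbitrary unit vectors $\vect{u},\vect{u}_2,\vect{u}_3$ with
$\matr{T}^H\vect{u}\neq\vect{0}$, and from
$\vect{v}=\matr{T}^H\vect{u}/\|\matr{T}^H\vect{u}\|$.
\end{corollary}
\smallskip

Thus the power or Lanczos iterations on the three unfoldings may be stopped
early. Only the singular pair of the smaller matrix $\matr{V}$ is assumed
exact.

\subsection{Tensors of higher order}

The middle term of \eqref{eq:chain} is the norm of the ST-HOSVD output
$\pST(\tens{T})$. So the chain also contains the three-way rank-1 comparisons
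of \cite{VVM} and \cite{SCA16}. The latter extends to every order.

For matrices, both $\pSe$ and $\pST$ are the rank-1 truncated SVD. For
$\tens{T}\neq0$ of order $N\geq3$, take a dominant pair as in \eqref{eq:pair}
and reshape $\vect{v}$ into a tensor $\tens{V}$ of order $N-1$. Let $\vect{w}$
and $\vect{z}$ now be the vectorizations of $\pSe(\tens{V})$ and
$\pST(\tens{V})$, scaled to unit norm. Then $\pSe(\tens{T})$ and
$\pST(\tens{T})$ have the unfoldings $\matr{T}\vect{w}\vect{w}^H$ and
$(\vect{u}^H\matr{T}\vect{z})\vect{u}\vect{z}^H$. The listing
\cite[Alg.~4]{SCA} omits the rescaling of $\vect{w}$, which is needed for
$N\geq4$ if each step is to be a projection.

\smallskip
\begin{corollary}\label{cor:order}
If the two methods use the same singular pairs, then
$\|\tens{T}-\pSe(\tens{T})\|\leq\|\tens{T}-\pST(\tens{T})\|$
for every nonzero tensor of order $N\geq2$.
\end{corollary}

\begin{IEEEproof}
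By \eqref{eq:pyth}, it suffices to show that
$0<\|\pST(\tens{T})\|\leq\|\pSe(\tens{T})\|$. This is clear for $N=2$. For
$N\geq3$, both $\pST(\tens{V})$ and $\pSe(\tens{V})$ are orthogonal
projections of $\tens{V}$, so induction gives
\[
0<|\vect{v}^H\vect{z}|=\|\pST(\tens{V})\|
\leq\|\pSe(\tens{V})\|=|\vect{v}^H\vect{w}| .
\]
Then \eqref{eq:chain} follows as before, and its left end is positive because
$\sigma>0$.
\end{IEEEproof}

\subsection{Refinement by the CE iteration}

The next statement recovers \cite[Props.~4.2 and 4.3]{SCA}. Its proof is the
standard argument for alternating maximization over two blocks; see
\cite{GS} and \cite[proof of Thm.~5]{FMPS}.

\smallskip
\begin{proposition}\label{prop:CE}
For every input and every $t\geq1$,
\[
\|\tens{T}-\phi_t(\tens{T})\|\leq\|\tens{T}-\phi(\tens{T})\| .
\]
The values $f(\vect{x}_t,\vect{y}_t)$ converge. Each accumulation point of
$(\vect{x}_t,\vect{y}_t)$ maximizes $f$ in either variable when the other is
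fixed, and is therefore stationary.
\end{proposition}

\begin{IEEEproof}
Projecting each slice onto $\vect{x}\vect{y}^H$ shows that
\[
\min_{\vect{\alpha}}
\|\tens{T}-\vect{x}\otimes\vect{y}^*\otimes\vect{\alpha}\|^2
=\|\tens{T}\|^2-f(\vect{x},\vect{y}),
\]
with the minimum at $\alpha_k=\vect{x}^H\matr{S}_k\vect{y}$. A dominant
eigenvector maximizes its Hermitian form on the unit sphere, so
\[
f(\vect{x}_t,\vect{y}_t)\leq f(\vect{x}_t,\vect{y}_{t+1})
\leq f(\vect{x}_{t+1},\vect{y}_{t+1})\leq\|\tens{T}\|^2 .
\]
This proves the error bound, and shows that the values increase to a limit
$L$. For $t\geq1$ and all unit $\vect{x},\vect{y}$, the same maximality gives
$f(\vect{x},\vect{y}_t)\leq L$ and $f(\vect{x}_t,\vect{y})\leq L$. By
continuity, both bounds hold at any accumulation point, where $f$ equals $L$.
\end{IEEEproof}

\smallskip
By compactness, the iterates approach the set of stationary points. The proof
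of \cite[Prop.~4.3]{SCA} establishes convergence of the values only.
Convergence to a single point cannot be claimed without a rule for ties: if
the slices form the canonical basis of $\KK^{2\times2}$, then $f\equiv1$ and
every sequence of pairs of unit vectors is a run of CE.

\section{Examples}\label{sec:ex}

\subsection{A repeated singular value}\label{sec:tie}

Consider the $2\times2\times2$ tensor with
\[
\matr{T}=\begin{bmatrix}\sqrt2&0&0&0\\0&1&1&0\end{bmatrix}.
\]
Both singular values equal $\sqrt2$, and
$\vect{u}_2=\vect{u}_3=(1,0)^{\sf T}$. THOSVD with $\vect{u}=(1,0)^{\sf T}$
has squared error $2$. SeROAP with the unmatched vector
$\vect{v}=(0,1,1,0)^{\sf T}/\sqrt2$ may take $\vect{w}=(0,1,0,0)^{\sf T}$, and
then has squared error $3$. The convention \eqref{eq:pair} is thus needed in
Theorem~\ref{thm:main}.

\subsection{A four-way tensor}

Let the only nonzero entries of a $4\times4\times4\times4$ tensor be
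\[
T_{1111}=6,\quad T_{1222}=5,\quad T_{1233}=4,\quad T_{2144}=3 .
\]
Any two of these index tuples differ in at least two places, so every
unfolding has orthogonal rows. Their squared norms are $(77,9,0,0)$ in mode 1,
$(45,41,0,0)$ in mode 2, and $(36,25,16,9)$ in modes 3 and 4. THOSVD therefore
keeps the entry $6$, with squared error $50$. SeROAP discards the entry $3$
first, then the entry $6$ (since $36<41$), and then the entry $4$. It keeps
the entry $5$, with squared error $61$. Hence THOSVD cannot replace ST-HOSVD
in Corollary~\ref{cor:order}.

\section{Conclusion}

For three-way tensors, the advantage of SeROAP over THOSVD comes down to the
two steps of \eqref{eq:chain}: (i) SeROAP picks the best second and third
factors for the first factor of THOSVD; and (ii) it then picks the best first
factor for those two. Neither step involves the spectrum of the unfolding.

\end{document}
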